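# The Best Kernel for Classifying Linear Systems: Angle-free Margins and a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a margin one kernel can guarantee on the noisy trajectories of all pairs of single-output linear systems of order $n$. Let $\beta$ be the squared sine of the smallest principal angle between the systems, and let the relative noise level be $\beta^\alpha$. For $n\ge3$, polynomial and Gaussian kernels have worst-case margin $O(\sqrt\beta)$, however they are tuned. We construct a kernel whose margin stays bounded away from zero as $\beta\to0$ whenever $\alpha>1-1/(2n)$, and approaches the optimal value $1/\sqrt{2n}$ as the noise vanishes. For $\alpha<1-1/(2n)$, the margin of every kernel decays like a power of $\beta$, although the classes remain disjoint for all $\alpha>1/2$.

## I. Introduction

Suppose that a short, noisy output record comes from one of two linear systems, and that a Support Vector Machine (SVM) is to be trained to tell which. The kernel must be fixed before the systems are known. As the systems approach each other, so do their trajectories. Must the margin shrink as well, or is this a defect of the usual kernels?

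In *systems and control*, the distinguishability of two systems is measured through their observability subspaces [2], [3]. Let $\beta$ be the squared sine of the smallest principal angle between these subspaces. Battistelli and Tesi [1] proved that the quadratic kernel separates normalized noise-free trajectories of two systems of order $n$ with margin at least $\beta/(2\sqrt n)$. In their discussion of noise, they left open whether other kernels do better. Principal angles also govern the error in general subspace classification [4].

In *machine learning*, kernels and distances for dynamical systems have been built from models [5], from poles [6], and from distributions over models [7]. A separate literature studies the largest margin that any embedding can give to a family of classification problems [8], [9]. For the problem in [1], we know of no margin guarantee that survives as $\beta\to0$, and of no bound on the effect of noise that holds for all kernels.

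In this paper, we optimize over all kernels, for single-output systems with relative noise level $\varepsilon$. Classification is feasible up to $\varepsilon$ of order $\sqrt\beta$, but the best margin $\rho^*$ has a transition at the smaller level
$$\varepsilon_c:=\beta^{\alpha_n},\qquad \alpha_n:=1-\frac1{2n}.$$
For $\varepsilon=\beta^\alpha$ and $\beta\to0$, we obtain the following bounds. The last row holds up to constant factors.

| Noise exponent | Lower bound on $\rho^*$ | Upper bound on $\rho^*$ |
|---|---|---|
| $\alpha>\alpha_n$ | $\sqrt{(1-\alpha_n/\alpha)/(2n)}-o(1)$ | $1/\sqrt{2n}+o(1)$ |
| $1/2<\alpha\le\alpha_n$ | $\beta^{\alpha_n-\alpha}/\log(1/\beta)$ | $\beta^{(\alpha_n-\alpha)n/(4n-2)}$ |

For $n\ge3$, both lower bounds exceed the margin of every polynomial or Gaussian kernel by a power of $1/\beta$. We make no assumption on stability, on the spacing of the poles within a system, or on which modes are excited.

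The proofs use ideas from several fields. Our kernel is built from Capon's spectrum [10], which was extended to damped modes in [11]. We analyze it with a division formula of the type introduced by Berndtsson [12]. Related estimates for Bézout's identity appear in [13]. The impossibility result uses pole clusters of size $\varepsilon^{1/(2n-1)}$, the resolution limit identified in [14], together with the classical smoothing property of the Radon transform [15].

Section II states the problem, and Section III collects preliminaries and treats the standard kernels. Sections IV and V deal with noise below and above the threshold. Section VI discusses limitations and open problems, and Section VII concludes.

## II. Framework

Let
$$\Sigma_i:\quad x_i(t+1)=A_ix_i(t),\quad y_i(t)=C_ix_i(t),\qquad i=1,2,$$
be real observable systems with one output and order $n\ge2$. Fix a window length $N\ge2n$. Let $\mathcal V_i\subset\mathbb R^N$ be the $n$-dimensional space of trajectories $Y=\operatorname{col}(y(0),\dots,y(N-1))$ of $\Sigma_i$. The labels are $\ell_1=1$ and $\ell_2=-1$.

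Let $\beta,\varepsilon\in(0,1/2]$, and put $\theta:=\sqrt\beta$. The pair is *$\beta$-separated* if
$$\operatorname{dist}(Y,\mathcal V_2)\ge\theta\|Y\|\qquad\text{for all }Y\in\mathcal V_1. \tag{1}$$
This condition is symmetric in the two systems. The normalized noisy observations of $\Sigma_i$ form the set
$$\mathcal L_i^\varepsilon:=\{Y:\ \|Y\|=1,\ \operatorname{dist}(Y,\mathcal V_i)\le\varepsilon\}.$$
All constants, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $n$ and $N$.

**Definition 1 (Guaranteed margin).** A *feature map* is any map $\Phi$ from the unit sphere of $\mathbb R^N$ to the unit ball of a real Hilbert space. Its kernel is $\kappa(Y,Z)=\langle\Phi(Y),\Phi(Z)\rangle$, and its *guaranteed margin* is
$$\rho(\Phi):=\inf_{(\Sigma_1,\Sigma_2)}\ \sup_{\|w\|\le1}\ \min_{i=1,2}\ \inf_{Y\in\mathcal L_i^\varepsilon}\ \ell_i\langle w,\Phi(Y)\rangle, \tag{2}$$
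where the first infimum is over $\beta$-separated pairs. We set $\rho^*:=\sup_\Phi\rho(\Phi)$. ∎

Thus the kernel may depend on $n,N,\beta,\varepsilon$, but not on the systems.

### A. Limitations of kernel classifiers

Take any $\beta$-separated pair and any random vectors $Y_i\in\mathcal L_i^\varepsilon$. Whenever the means exist,
$$2\rho(\Phi)\le\|\mathbb E\Phi(Y_1)-\mathbb E\Phi(Y_2)\|. \tag{3}$$
All our upper bounds come from (3), so they also hold for classifiers with a bias term.

**Theorem 1 (Ceiling on the margin).** As $\beta\to0$, we have $\rho^*\le1/\sqrt{2n}+o(1)$, uniformly in $\varepsilon$.

*Proof of Theorem 1.* Fix $Q\ge2n$ distinct real numbers. Let $\Phi_1,\dots,\Phi_Q$ be the features of the normalized geometric sequences with these ratios. Any $2n$ of the sequences are linearly independent. Hence, for small $\beta$, any two disjoint $n$-subsets are the pole sets of a $\beta$-separated pair.

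Choose the subsets uniformly at random. Let $\xi_k$ be $1$ on the first, $-1$ on the second, and $0$ elsewhere. Then $\mathbb E\xi_k^2=2n/Q$, and $\mathbb E\xi_k\xi_j=-2n/(Q(Q-1))$ for $j\ne k$. By (3),
$$(2n\rho(\Phi))^2\le\mathbb E\Big\|\sum_k\xi_k\Phi_k\Big\|^2=\frac{2n}{Q-1}\Big(\sum_k\|\Phi_k\|^2-\frac1Q\Big\|\sum_k\Phi_k\Big\|^2\Big)\le\frac{2nQ}{Q-1}.$$
Since $Q$ is arbitrary, the result follows. ∎

## III. Polynomials and Trajectories

We identify a polynomial with its coefficient vector. By compactness, $\|pq\|\asymp\|p\|\|q\|$ for complex polynomials of degree at most $N$.

Poles can be arbitrarily large, so we work on the Riemann sphere. With $dA$ the planar area, put
$$\langle z\rangle:=\sqrt{1+|z|^2},\qquad \chi(z,\zeta):=\frac{|z-\zeta|}{\langle z\rangle\langle\zeta\rangle},\qquad d\sigma:=\frac{dA}{\pi\langle z\rangle^4}.$$
The chordal distance $\chi$ is the Euclidean distance on a sphere of diameter one. A chordal disc of radius $h\le1$ has $\sigma$-measure $h^2$.

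For $p\ne0$ of degree at most $n$, let $[p](z):=|p(z)|/\langle z\rangle^n$. Let $\zeta_1,\dots,\zeta_n$ be the zeros of $p$, with $n-\deg p$ of them at infinity. Factoring $p$ gives
$$[p](z)\asymp\|p\|\prod_{l=1}^n\chi(z,\zeta_l). \tag{4}$$
If $\|p\|=1$ and $[p](z)\le s$, then $z$ is within $O(s^{1/n})$ of a zero. Summing over dyadic values of $[p]$, we obtain
$$\sigma\{[p]\le s\}\lesssim s^{2/n},\qquad \int_{[p]>s}[p]^{-k}\,d\sigma\lesssim s^{-k+2/n}\quad(k=2,4). \tag{5}$$

Let $p_i$ be the characteristic polynomial of $A_i$, scaled to norm one. For $X\in\mathbb C^N$, let $H_X$ be the $(N-n)\times(n+1)$ Hankel matrix with entries $X_{j+k}$, indexed from zero. The map $X\mapsto H_Xp_i$ is the transpose of multiplication by $p_i$, so its $N-n$ singular values are $\asymp1$. By Cayley–Hamilton and a dimension count, its kernel is $\mathcal V_i$, which we complexify when needed. Put
$$e(z):=\operatorname{col}(1,z,\dots,z^{N-1})/\langle z\rangle^{N-1}.$$
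Then $\|e(z)\|\asymp1$, and
$$\operatorname{dist}(X,\mathcal V_i)\asymp\|H_Xp_i\|,\qquad \operatorname{dist}(e(z),\mathcal V_i)\asymp[p_i](z). \tag{6}$$

For a $\beta$-separated pair, let $R$ be the linear map equal to $\ell_iI$ on $\mathcal V_i$ and to zero on $(\mathcal V_1+\mathcal V_2)^\perp$. By (1), $\|R\|\le2/\theta$. Hence
$$\|RX-\ell_iX\|\le(3/\theta)\operatorname{dist}(X,\mathcal V_i). \tag{7}$$
Taking $X=e(z)$ and adding these inequalities for $i=1,2$ gives
$$\max\{[p_1](z),[p_2](z)\}\gtrsim\theta\qquad\text{for all }z. \tag{8}$$

Finally, suppose that the two monic characteristic polynomials are $q$ and $q-h$, where $0<h\le1$ and the coefficients of $q$ have modulus at most $2$. For $Y\in\mathcal V_1$, the vector $H_Y(q-h)$ is $-h$ times the first $N-n\ge n$ samples of $Y$. These samples control $\|Y\|$ through the recursion. By (6),
$$\operatorname{dist}(Y,\mathcal V_2)\asymp h\|Y\|\qquad\text{for all }Y\in\mathcal V_1. \tag{9}$$
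We fix a constant $K_0$ such that $h=K_0\theta\le1$ makes every such pair $\beta$-separated.

### A. Standard kernel functions

On normalized data, polynomial kernels of any degree and Gaussian kernels of any width are functions of $Y^\top Z$.

**Theorem 2 (Standard kernels).** Let $n\ge3$. If $\kappa(Y,Z)=g(Y^\top Z)$ with $g$ continuous, then $\rho(\Phi)\lesssim\sqrt\beta$. The constant does not depend on $g$, and the bound holds even without noise.

*Proof of Theorem 2.* We may assume $K_0\theta\le1$. Use the pair $z^n$, $z^n-K_0\theta$, and let $Y_1,Y_2$ be independent and uniform on the unit spheres of $\mathcal V_1,\mathcal V_2$.

The inner product $u$ of two independent copies of $Y_i$ has density $\varphi(u)\propto(1-u^2)^{(n-3)/2}$, which is nonincreasing in $|u|$. Given $Y_1$, the product $Y_1^\top Y_2$ is distributed as $\lambda u$, where $\lambda$ is the length of the projection of $Y_1$ on $\mathcal V_2$. By (9), $1-\lambda\lesssim\beta$.

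The densities of $u$ and $\lambda u$ both dominate $\varphi(\cdot/\lambda)$, whose integral is $\lambda$. Since $|g|\le1$,
$$\|\mathbb E\Phi(Y_1)-\mathbb E\Phi(Y_2)\|^2=2\,\mathbb E[g(u)-g(\lambda u)]\le4\,\mathbb E(1-\lambda)\lesssim\beta.$$
The result follows from (3). ∎

## IV. Classification Based on the Capon Spectrum

Without noise, the ceiling of Theorem 1 is easy to attain. Index an orthonormal family by the complex numbers, and send each trajectory to the vector indexed by one of its poles. With noise this fails, because a trajectory is compatible with many polynomials whose zeros differ. We look instead for points where all compatible polynomials are small.

Let $v(z):=\operatorname{col}(1,z,\dots,z^n)$. For a unit vector $Y$, define the regularized Capon spectrum
$$S_Y(z):=\frac{\langle z\rangle^{2n}}{v(z)^*(I+\varepsilon^{-2}H_Y^\top H_Y)^{-1}v(z)}.$$
Write $M:=(I+\varepsilon^{-2}H_Y^\top H_Y)^{-1/2}$ and $P(z):=Mv(z)$, so that $S_Y=\langle z\rangle^{2n}/\|P\|^2$. If $Y\in\mathcal L_i^\varepsilon$, then $\|M^{-1}p_i\|\lesssim1$ by (6). Since $p_i(z)=(M^{-1}p_i)^\top P(z)$, we get
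$$[p_i]\lesssim S_Y^{-1/2}\le1\qquad\text{for }Y\in\mathcal L_i^\varepsilon. \tag{10}$$

*Example 1.* Let $n=2$, $N=4$, $\varepsilon=\delta^3$, and let $Y$ be proportional to $\operatorname{col}(1,\delta,0,0)$. For every $|a|\le1$, the polynomial $p=z^2+a\delta(z-\delta)$ satisfies $\|H_Yp\|\le\varepsilon$. The poles are therefore uncertain by an amount of order $\varepsilon^{1/3}$. Nevertheless, all these polynomials are $O(\varepsilon^{2/3})$ on the disc $|z|\le\delta$. ∎

To use (10), we must know that $S_Y$ is large somewhere. The next lemma shows this for every signal.

**Lemma 1 (Superposition of modes).** For every unit vector $Y$ there is a complex function $\omega_Y$ such that
$$Y=\varepsilon\int e(z)S_Y(z)\omega_Y(z)\,d\sigma(z),\qquad \int|\omega_Y|^2\,d\sigma\lesssim1.$$
In particular, $\int S_Y^2\,d\sigma\gtrsim\varepsilon^{-2}$.

*Proof of Lemma 1.* The vector polynomial $P$ has degree $n$ and never vanishes. Put $\phi:=\overline P/\|P\|^2$ and $\gamma:=\|P'_\perp\|/\|P\|$, where $P'_\perp$ is the component of $P'$ orthogonal to $P$. With $\bar\partial=\partial/\partial\bar z$, differentiation gives
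$$\|\bar\partial\phi\|=\gamma/\|P\|,\qquad \gamma^2=\tfrac14\Delta\log\|P\|^2.$$
Green's formula on large discs then gives $\int\gamma^2dA=\pi n$.

For each $z$, define two polynomials in a new variable $x$:
$$G_z(x):=\phi(z)^\top P(x),\qquad B_z(x):=(1+x\bar z)/\langle z\rangle^2.$$
Both equal $1$ at $x=z$. The coefficient vector of $G_z$ is $M\phi(z)$. Since $\|M\|\le1$ and $\|H_YM\|\le\varepsilon$,
$$\|G_z\|\le1/\|P(z)\|,\qquad \|H_YG_z\|\le\varepsilon/\|P(z)\|. \tag{11}$$
Applying $\bar\partial$ to $\phi^\top P=1$ shows that $\bar\partial G_z$ vanishes at $x=z$. Thus $\bar\partial G_z=(x-z)D_z$, where $\deg D_z\le n-1$ and $\|D_z\|\lesssim\gamma/(\langle z\rangle\|P\|)$. Also $\|B_z\|=1/\langle z\rangle$ and $\bar\partial B_z=(x-z)/\langle z\rangle^4$.

Let $d:=N-2n$. It follows that $\bar\partial(G_z^2B_z^d)=(x-z)G_zq_z$, where
$$q_z:=2B_z^dD_z+d\,\langle z\rangle^{-4}G_zB_z^{d-1}$$
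and the second term is absent if $d=0$. This polynomial has degree at most $N-n-1$, and
$$\|q_z\|\lesssim\frac{\gamma+\langle z\rangle^{-2}}{\langle z\rangle^{d+1}\|P\|}. \tag{12}$$

Fix $x$ and an integer $0\le t\le N-1$. The smooth function $z\mapsto z^tG_z(x)^2B_z(x)^d$ equals $x^t$ at $z=x$ and is $O(1/|z|)$ at infinity. The Cauchy–Pompeiu formula gives
$$x^t=\frac1\pi\int z^tG_z(x)q_z(x)\,dA(z).$$
By (11) and (12), the coefficients of the integrand are $O\big(S_Y\langle z\rangle^{-2}(\gamma+\langle z\rangle^{-2})\big)$. They are integrable because $S_Y$ is bounded. We may therefore apply the linear functional $x^t\mapsto y(t)$ under the integral, which yields
$$y(t)=\frac1\pi\int z^t\,q_z^\top H_YG_z\,dA(z).$$
This is the claimed representation, with $\varepsilon S_Y\omega_Y=\langle z\rangle^{N+3}q_z^\top H_YG_z$. By (11) and (12), $|\omega_Y|\lesssim\langle z\rangle^2\gamma+1$. Since $\int\langle z\rangle^4\gamma^2d\sigma=n$, the bound on $\omega_Y$ follows. The last assertion is the Cauchy–Schwarz inequality. ∎

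We now define the kernel. Put $r:=\varepsilon^{n/(2n-1)}$ and
$$d\mu_Y:=\frac{S_Y^2\,d\sigma}{\int S_Y^2\,d\sigma},\qquad k_r(z,\zeta):=\frac12\log\frac{1+r^2}{\chi(z,\zeta)^2+r^2}.$$
The function $1-\chi^2=|1+z\bar\zeta|^2/(\langle z\rangle\langle\zeta\rangle)^2$ is positive definite, and $k_r$ is a power series in it with nonnegative coefficients. Hence $k_r(z,\zeta)=\langle\psi(z),\psi(\zeta)\rangle$ for a continuous map $\psi$ into a real Hilbert space. Its squared norm is the constant
$$\Lambda:=\tfrac12\log(1+r^{-2})\le\log(1/r)+1.$$
The *Capon feature map* is $\Phi_C(Y):=\Lambda^{-1/2}\int\psi\,d\mu_Y$. Its kernel is
$$\kappa_C(Y,Z)=\frac1\Lambda\iint k_r(z,\zeta)\,d\mu_Y(z)\,d\mu_Z(\zeta),$$
and it does not depend on $\beta$.

**Theorem 3 (Margin of the Capon kernel).** There is a constant $c>0$ such that, whenever $\varepsilon\le c\,\varepsilon_c$,
$$\rho(\Phi_C)^2\ \ge\ \frac1{2n}\cdot\frac{\log(c\,\varepsilon_c/\varepsilon)}{\log(1/\varepsilon)}.$$

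*Proof of Theorem 3.* Fix a $\beta$-separated pair. For $Y\in\mathcal L_i^\varepsilon$, Lemma 1, (10) and (5) give
$$\mu_Y\{[p_i]>s\}\lesssim\varepsilon^2s^{-4+2/n}=(r/s)^{4-2/n}.$$
Integrating against $ds/s$ over $s>r$, we obtain
$$\int\log^+([p_i]/r)\,d\mu_Y\lesssim1. \tag{13}$$

Next we construct the weight vector. Put $a:=r/\theta$ and $T:=\log(1/a)$. For small $c$, we have $a\le1/2$. For $\{i,j\}=\{1,2\}$ and $|\eta|=1$, the polynomial $q_\eta:=p_i-a\eta p_j$ has norm between $1/2$ and $3/2$. Let $\nu_i$ be the counting measure of its $n$ zeros, averaged over $\eta$ on the unit circle. Define
$$w:=\int\psi\,d(\nu_1-\nu_2),\qquad f(z):=\langle w,\psi(z)\rangle.$$

If $\chi_l$ are the distances from $z$ to the zeros $\zeta_l$ of $q_\eta$, then
$$\prod_l\chi_l\le\prod_l(\chi_l^2+r^2)^{1/2}\le\prod_l\chi_l+2^nr.$$
By (4), this implies
$$\log[q_\eta]-O(1)\le-\sum_lk_r(\cdot,\zeta_l)\le\log([q_\eta]+r)+O(1).$$
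By Jensen's formula, the average of $\log[q_\eta]$ over $\eta$ is $\log\max\{[p_i],a[p_j]\}$. Since $r=a\theta$, (8) gives $[q_\eta]+r\lesssim\max\{[p_i],a[p_j]\}$. The averaged upper and lower bounds thus agree up to $O(1)$, and
$$f=\log\frac{\max\{[p_2],a[p_1]\}}{\max\{[p_1],a[p_2]\}}+O(1). \tag{14}$$
The ratio lies in $[a,1/a]$. Hence $|f|\le T+O(1)$, and
$$\|w\|^2=\int f\,d(\nu_1-\nu_2)\le2n(T+O(1)). \tag{15}$$

We claim that, everywhere,
$$\ell_if\ge T-2\log^+([p_i]/r)-O(1). \tag{16}$$
By symmetry, take $i=1$. Where $[p_2]\ge[p_1]$, (8) gives $[p_2]\gtrsim\theta$. The ratio in (14) is then at least a constant times $\theta/\max\{[p_1],r\}$, which proves (16). Elsewhere $[p_1]\gtrsim\theta$, so $\log^+([p_1]/r)\ge T-O(1)$, and (16) follows from $f\ge-T-O(1)$.

By (13) and (16), every $Y\in\mathcal L_i^\varepsilon$ satisfies
$$\ell_i\langle w,\Phi_C(Y)\rangle\ge\Lambda^{-1/2}(T-O(1)).$$
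Together with (15), this gives a constant $K$ such that, for $T\ge3K+1$,
$$\rho(\Phi_C)^2\ge\frac{(T-K)^2}{2n(T+K)(\log(1/r)+1)}\ge\frac{T-3K-1}{2n\log(1/r)}.$$
The last step uses $T\le\log(1/r)$. Finally, $(2-1/n)T=\log(\varepsilon_c/\varepsilon)$ and $(2-1/n)\log(1/r)=\log(1/\varepsilon)$. The theorem follows with $c=e^{-(2-1/n)(3K+1)}$. ∎

For each fixed $\beta$, the margin bound tends to $1/\sqrt{2n}$ as $\varepsilon\to0$. By Theorem 1, no kernel can guarantee a larger constant for all $\beta$.

### A. Expected risk

We use the leave-one-out bound of Vapnik and Chervonenkis [16, Ch. 10]. It states that if the features lie in the unit ball and are separated through the origin with margin $\rho$, then the hard-margin SVM through the origin, trained on $L$ i.i.d. examples, has expected risk at most $1/(\rho^2(L+1))$.

For the Capon kernel with $\varepsilon<c\,\varepsilon_c$, the expected risk is therefore at most
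$$\frac{2n}{L+1}\cdot\frac{\log(1/\varepsilon)}{\log(c\,\varepsilon_c/\varepsilon)}$$
for every distribution on the two noisy classes. The same bound, applied to the noise-free margin guarantee of [1], gives $4n/(\beta^2(L+1))$.

## V. Classification Above the Noise Threshold

### A. An obstruction for all kernels

In Example 1, one observation is compatible with a whole segment of systems. Two systems can be disjoint in their observations while segments of many directions pass through each of them. Averaging over these directions forces their mean features to be close.

**Theorem 4 (Sharpness of the threshold).** It holds that
$$\rho^*\lesssim(\varepsilon_c/\varepsilon)^{n/(4n-2)}.$$
This remains true if (2) is restricted to stable systems.

*Proof of Theorem 4.* Let $\delta:=c_1\varepsilon^{1/(2n-1)}$, where $c_1$ is a small constant, and put
$$\tau:=K_0\theta/\delta^n\asymp(\varepsilon_c/\varepsilon)^{n/(2n-1)}.$$
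We may assume $\tau\le1$. For $a\in[0,1]$ and $b\in[0,2]$, let $\Sigma(a,b)$ have characteristic polynomial $z^n+a\delta z^{n-1}-b\delta^n$. Its poles are $O(\delta)$, so it is stable for small $c_1$. By (9), the pair $\Sigma(a,b)$, $\Sigma(a,b+\tau)$ is $\beta$-separated for all $(a,b)\in[0,1]^2$.

For $s\in[1,2]$ and $u\in[-2,2]$, define
$$m_k:=\begin{cases}(u/s)^k,&0\le k\le n-2,\\ s\,(u/s)^{k-n+1},&n-1\le k\le2n-2,\end{cases}$$
with $0^0=1$. Let
$$Z(s,u):=\operatorname{col}(m_0,\delta m_1,\dots,\delta^{2n-2}m_{2n-2},0,\dots,0).$$
For $0\le k\le n-2$, we have $m_{k+n-1}=sm_k$ and $m_{k+n}=um_k$. Thus, whenever $b=u+as$,
$$m_{k+n}+am_{k+n-1}-bm_k=0,\qquad 0\le k\le n-2.$$
Continue this recursion up to $m_{N-1}$. All terms are $O(1)$, and $(\delta^km_k)$ is a trajectory of $\Sigma(a,b)$ within $O(\delta^{2n-1})$ of $Z(s,u)$. Choose $c_1$ so that this distance is at most $\varepsilon/2$.

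Now round $(s,u)$ to a finite grid so fine that $Z$ changes by at most $\varepsilon/2$, and call the result $\tilde Z(s,u)$. Its first entry is $1$, so $\|\tilde Z\|\ge1$. Hence $\tilde Z/\|\tilde Z\|$ is an admissible observation of every $\Sigma(a,b)$ with $b=u+as$.

Given $\Phi$, let $F(s,u):=\Phi(\tilde Z/\|\tilde Z\|)$ for $|u|\le2$, and let $F:=0$ otherwise. This is a step function, so no regularity of $\Phi$ is needed. For $(a,b)\in\mathbb R^2$, put
$$G(a,b):=\int_1^2F(s,b-as)\,ds.$$
By (3), $\|G(a,b+\tau)-G(a,b)\|\ge2\rho(\Phi)$ on $[0,1]^2$.

The unitary Fourier transform in the second variable satisfies $\hat G(a,\xi)=\int_1^2e^{-\mathrm ias\xi}\hat F(s,\xi)\,ds$. Plancherel's identity in $s$ gives
$$\int_{\mathbb R}\|\hat G(a,\xi)\|^2da=\frac{2\pi}{|\xi|}\int_1^2\|\hat F(s,\xi)\|^2ds.$$
Since $|e^{\mathrm i\tau\xi}-1|^2\le2\tau|\xi|$, we conclude that
$$4\rho(\Phi)^2\le\iint_{\mathbb R^2}|e^{\mathrm i\tau\xi}-1|^2\|\hat G(a,\xi)\|^2\,da\,d\xi\le4\pi\tau\iint\|F\|^2\,ds\,du\le16\pi\tau.$$
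This proves the theorem. ∎

### B. A kernel for large noise

Above the threshold, a different use of Lemma 1 still improves on the standard kernels.

**Theorem 5 (Margin at large noise).** There is a constant $c_0>0$ such that, whenever $\varepsilon\le c_0\sqrt\beta$,
$$\rho^*\gtrsim\frac{\min\{1,\varepsilon_c/\varepsilon\}}{\log(1/\beta)}.$$

*Proof of Theorem 5.* The idea is to evaluate the quadratic form of $R$ through local pieces, each of which has small norm. Put $\Gamma:=\max\{1,\varepsilon/\varepsilon_c\}$, $J:=\log(1/\beta)$ and $s_0:=c_0\theta$. A *level* is a number $2^js_0\le2$ with $j\ge0$ an integer. Let $s_Y(z)$ be the least level that is at least $S_Y(z)^{-1/2}$. By (10), for a constant $K_1$ independent of $c_0$,
$$[p_i]\le K_1s_Y\qquad\text{for }Y\in\mathcal L_i^\varepsilon. \tag{17}$$

*Step 1: a measure attached to $Y$.* If $s_Y(z_0)=s_0$ for some $z_0\in\mathbb C$, choose one such point and let $\nu$ be the mass $1/\|e(z_0)\|$ at $z_0$. Otherwise, let $d\nu:=\varepsilon S_Y\omega_Y\,d\sigma$. In both cases $X:=\int e\,d\nu$ is a unit vector, and in the second case $X=Y$.

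Suppose $Y\in\mathcal L_i^\varepsilon$. By (6) and (17), $\operatorname{dist}(X,\mathcal V_i)\le K_2c_0\theta$ in both cases, with $K_2$ independent of $c_0$. Using (7), we fix $c_0$ so small that
$$\ell_i\operatorname{Re}(X^*RX)\ge1/2. \tag{18}$$
We also have
$$\int s_Y\,d|\nu|\lesssim\theta\,\Gamma. \tag{19}$$
This is immediate in the first case. In the second case, $s_Y\le2S_Y^{-1/2}$ and $S_Y\lesssim\min\{\theta^{-2},[p_i]^{-2}\}$. By (5), $\int S_Y\,d\sigma\lesssim\theta^{-2+2/n}$. Cauchy–Schwarz then bounds the integral in (19) by a constant times $\varepsilon\theta^{-1+1/n}=\theta\varepsilon/\varepsilon_c$.

*Step 2: the feature map.* View $\mathbb C$ as a subset of the sphere of diameter one in $\mathbb R^3$. Each half-open dyadic cube that meets $\mathbb C$ and has side in $[2^{-n}s_0,1]$ defines a *cell* $D$, its intersection with $\mathbb C$. There are $O(J)$ side lengths and $O(J)$ levels.

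For each cell, choose from $\{e(z):z\in D\}$ a basis of its span whose determinant has at least half the supremal modulus. Let $E_D$ be the matrix with these columns. By Cramer's rule, $e(z)=E_Db_D(z)$ on $D$, with $\|b_D(z)\|\lesssim1$. Let $\Psi(Y)$ be the array of matrices
$$\Psi_{s,D}:=\frac s\theta\int_{D\cap\{s_Y=s\}}b_D(z)X^*\,d\nu(z),$$
regarded as a real Euclidean vector. Set $\Phi:=\Psi/\|\Psi\|$, or $\Phi:=0$ if $\Psi=0$. This map does not depend on the systems.

For $Y\in\mathcal L_i^\varepsilon$, the norms of the blocks with a given side length sum to $O(\Gamma)$, by (19). Thus $\|\Psi(Y)\|\lesssim\Gamma\sqrt J$.

*Step 3: a covering.* Fix the systems and a level $s$. We claim that $\{z:\min_i[p_i](z)\le K_1s\}$ is covered by a family $\mathcal D_s$ of $O(1)$ disjoint cells on which $\min_i[p_i]\lesssim s$.

Let $\zeta$ be one of the zeros $\zeta_1,\dots,\zeta_n$ of $p_i$, and put $\Pi(h):=\prod_l(\chi(\zeta,\zeta_l)+h)$. One factor equals $h$. Therefore $\Pi(h)\le2^{n-1}h$ for $h\le1$, and
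$$\lambda\Pi(h)\le\Pi(\lambda h)\le\lambda^n\Pi(h)\qquad(\lambda\ge1).$$
Let $h_\zeta$ be the largest dyadic $h\le1$ with $\Pi(h)\le s$. Then $h_\zeta\ge2^{-n}s_0$.

Suppose that $[p_i](z)\le K_1s$ and that $\zeta$ is the zero nearest to $z$, at distance $h$. The triangle inequality gives $\chi(\zeta,\zeta_l)+h\le3\chi(z,\zeta_l)$, so $\Pi(h)\lesssim s$ by (4). Since either $h_\zeta=1$ or $\Pi(2h_\zeta)>s$, it follows that $h\lesssim h_\zeta$.

All such points $z$ thus lie in $O(1)$ cells of side $h_\zeta$ within distance $O(h_\zeta)$ of $\zeta$. On these cells, (4) gives $[p_i]\lesssim\Pi(h_\zeta)\le s$. Collect the cells for all $2n$ zeros and keep those whose cubes are maximal under inclusion. This proves the claim.

*Step 4: the weight vector.* By (6) and (7), $\|Re(z)\|\lesssim s/\theta$ on each $D\in\mathcal D_s$. Put $W_{s,D}:=(\theta/s)RE_D$ for $D\in\mathcal D_s$, and $W_{s,D}:=0$ otherwise. There are $O(J)$ nonzero blocks, each of norm $O(1)$, so $\|W\|\lesssim\sqrt J$.

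For $Y\in\mathcal L_i^\varepsilon$, (17) shows that $\mathcal D_s$ covers $\{s_Y=s\}$. Hence
$$\sum_{s,D}\operatorname{tr}(W_{s,D}\Psi_{s,D})=\int X^*Re(z)\,d\nu(z)=X^*RX.$$
Taking real parts and using (18), we obtain a margin of at least a constant times $1/(\Gamma J)$. ∎

Even at $\varepsilon=c_0\sqrt\beta$, this margin exceeds the bound of Theorem 2 by a factor of order $\beta^{-1/(2n)}/\log(1/\beta)$. The range of $\varepsilon$ is the largest possible up to a constant, since by (9) the noisy classes can intersect once $\varepsilon$ exceeds a constant times $\sqrt\beta$. Substituting $\varepsilon=\beta^\alpha$ in Theorems 1, 3, 4 and 5 gives the table in Section I.

## VI. Discussion

### A. Systems with several outputs

Theorem 3 does not extend to an arbitrary number of outputs, because two systems can then be separated while having the same poles. Take $n=2$, $A_1=A_2=I$, and four outputs with
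$$C_1=\operatorname{col}(I,[a\ b]),\qquad C_2=\operatorname{col}(I,[a\ b]+\tau I),$$
where $a,b\in[0,1]^2$. This pair is $\beta$-separated for a suitable $\tau\asymp\theta$. From the state $x=\operatorname{col}(s,1)$, the outputs are $(x,as+b)$ and $(x,as+b+\tau x)$.

The Fourier argument of Theorem 4 applies with $\xi\in\mathbb R^2$. The shift contributes a factor $O(\tau\|\xi\|)$, and integration in $a$ along the direction of $\xi$ contributes $O(1/\|\xi\|)$. Every kernel therefore has guaranteed margin $O(\beta^{1/4})$ at every positive noise level.

### B. Margin and learnability

Theorems 2 and 4 concern the margin, and do not say that learning is impossible. By (7), the quadratic form $Y^\top RY$ classifies correctly whenever $\varepsilon<\theta/3$. Risk bounds based on the dimension $N(N+1)/2$ of the quadratic feature space therefore remain available.

### C. Open problems

The location of the threshold is exact, but the rate of decay above it is not determined. Up to a logarithm, Theorems 4 and 5 place $\rho^*$ between the powers $1$ and $n/(4n-2)$ of $\varepsilon_c/\varepsilon$. We also do not know whether a logarithmic loss is necessary at $\varepsilon\asymp\varepsilon_c$.

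We have not estimated how the constants grow with $n$ and $N$. In Theorem 3 they appear only inside a logarithm, but their size matters at moderate values of $\beta$. The kernels have not been tested numerically.

## VII. Concluding Remarks

For single-output linear systems, a small principal angle does not by itself force a small margin. A kernel built from the Capon spectrum keeps a margin of order $1/\sqrt n$ when the noise exponent exceeds $1-1/(2n)$, and attains the optimal constant as the noise vanishes. For smaller exponents, no kernel keeps a margin bounded away from zero, even where the two systems can still be distinguished without error.
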